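# LILI Clustering on Centered Trees: The Number of Trees and the Tolerance Needed for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit inferior leaf interval (LILI) clustering (Dong, Fan and Gao, 2025) matches two instances when fewer than $f$ of $K$ trees separate them. We determine how much this rule can gain over averaging when the trees are centered random trees and the outcome means are Lipschitz in $d\ge2$ features. For the conditional treatment effect, averaging these trees misses the minimax rate $n^{-2/(d+2)}$ by a power of $n$. We prove that LILI clustering with tolerance $\sqrt K$ attains this rate if and only if $K$ grows at least polynomially in $n$, and that no tolerance attains it with subpolynomially many trees. For all pairs $(K,f)$ outside a constant-factor window, we find the order of the logarithm of the factor by which the rate is missed. For $f\ll K=n^{o(1)}$ there is a phase transition at $f^2\ln(K/f)\asymp\ln n$. Below it the factor is $n^{\Theta(1/f)}$. Well above it the factor is $\exp\{(\kappa_d+o(1))\sqrt{\ln n/\ln(K/f)}\}$, with an explicit $\kappa_d>0$. The lower bounds hold at every tree depth, in a single randomized experiment with a linear effect.

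**Keywords:** Causal Forest, Limit Inferior Leaf Interval, Tolerance Function, Minimax Rate, Phase Transition

## 1 Introduction

Estimating how a treatment effect varies across a population requires comparing treated and untreated instances with similar covariates. A causal forest (Wager and Athey, 2018) makes this comparison in the leaves of each tree and averages the results. For Lipschitz outcome means in $d$ dimensions, the benchmark for the squared error is the minimax regression rate $n^{-2/(d+2)}$ (Stone, 1982).

The closest work on forest rates falls into two groups. The first keeps the random choice of split features. Its standard model is the centered tree (Biau, 2012), for which Klusowski (2021) proved that even an infinite average is polynomially slower than the benchmark. The bounds of Scornet (2016) and of Iakovidis and Arcozzi (2024) for kernel versions of this forest are also polynomially slower. Bettinger, Portier and Saumard (2026) trace the suboptimality of random splits to elongated leaves.

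The second group reaches the benchmark by controlling the trees. It includes Mondrian forests (Mourtada et al., 2020), balanced split directions (Zhang et al., 2024) and shape-constrained splits (Bettinger and Portier, 2026). Huo et al. (2023) obtain the optimal rate for causal forests under conditions on the forest kernel.

Dong, Fan and Gao (2025) change the aggregation instead. Their LILI clustering groups instances that share a leaf in more than $K-f$ of the $K$ trees, with default tolerance $f=\sqrt K$. It is related to co-membership clustering (Fred and Jain, 2005), and its greedy scan is the pivot procedure of Ailon et al. (2008). Their consistency analysis needs a sample size exponential in $K$, and it gives no rate comparison with averaging. They sort tolerance functions into a permitted area and a forbidden area, and leave the range between them open.

We ask how accurate this aggregation can be when $K$, $f$ and the depth are all free. For centered trees we prove the following.

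- A constant number of clustered trees converges polynomially faster than any number of averaged trees. With $K=n^\epsilon$, clustering attains the minimax rate without logarithmic loss.
- Polynomially many trees are necessary for this rate, whatever the tolerance.
- Matching upper and lower bounds describe the loss in all three areas of tolerance functions and reveal a phase transition.
- Above the transition, the leading constant in the logarithm of the loss is explicit.

Section 2 fixes the model. Section 3 relates the risk to the shape of a LILI, and Section 4 states the rates. Section 5 applies them to the choice of $K$ and $f$, and Section 6 concludes. All proofs are in the Appendix, and none relies on a result of Dong et al.

**Notation**: Bold letters are vectors, $\mathbf 1$ is the all-ones vector and $\mathbf e_j$ is a coordinate vector. We put $s(\mathbf z)=\sum_jz_j$. Inequalities and rounding of vectors are coordinatewise. The $j$th feature of instance $i$ is $X_{ij}$, and $L=\ln n$. The positive constants $c,C$ depend only on $d$ and on the positivity constant $\eta$ below, and may change between lines. We assume throughout that $d\ge2$ and that $n$ exceeds such a constant.

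## 2 Preliminaries

This section describes the data, the trees and the estimator.

The instances $(T_i,\mathbf X_i,Y_i)$, $i\le n$, are independent and identically distributed, with $Y_i=Y_i(T_i)$ and $\mathbf X_i$ uniform on $[0,1)^d$. Put $\mu_t(\mathbf x)=E[Y(t)\mid\mathbf X=\mathbf x]$ and $\tau=\mu_1-\mu_0$. Fix $\eta\in(0,1/2]$, and let $\mathcal P$ consist of the laws with the following properties.

- *Ignorability*: $T$ is independent of $(Y(0),Y(1))$ given $\mathbf X$.
- *Positivity*: $\eta\le P(T=1\mid\mathbf X)\le1-\eta$.
- *Regularity*: $\mu_0,\mu_1$ are bounded by $1$ in absolute value and $1$-Lipschitz for $\|\cdot\|_1$, and $\operatorname{Var}(Y\mid\mathbf X,T)\le1$.

All lower bounds use one law $P_0\in\mathcal P$:
$$Y_i=T_i\,(X_{i1}-\tfrac12)+\xi_i ,$$
where $T_i$ is a fair coin, $\xi_i$ is standard normal, and $\mathbf X_i,T_i,\xi_i$ are independent.

A *centered tree of depth $k$* halves every node along an independently and uniformly chosen feature, for $k$ generations. The $K$ trees are independent of each other and of the data. They are honest and random-split in the sense of Wager and Athey (2018), and every split is balanced in probability mass.

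Fix an integer tolerance $1\le f\le K$ and put $g=K-f+1$. The LILI $I(\mathbf x)$, written $I(\mathbf x,\Theta_K,f)$ by Dong et al., is the set of points that share a leaf with $\mathbf x$ in at least $g$ trees. This relation is symmetric. The default rule is $f=\lceil\sqrt K\rceil$.

The algorithm scans the instances in index order. An unassigned instance $i$ becomes a *pivot* and forms a cluster with all unassigned instances in $I(\mathbf X_i)$. Let $\mathcal I$ be the resulting partition. A cluster is *retained* if it contains both arms, and *abandoned* otherwise.

For $i$ in a retained cluster, $\hat\tau_i$ is the difference of the two arm means in that cluster. The mean of these values is $\widehat{ATE}$, which we set to $0$ if nothing is retained. For abandoned instances we use the fallback of Dong et al., $\hat\tau_i=\widehat{ATE}$. Define
$$R_P(k)=E\,\frac1n\sum_{i=1}^n\big(\hat\tau_i-\tau(\mathbf X_i)\big)^2,\qquad R(k)=\sup_{P\in\mathcal P}R_P(k).$$
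The *excess* $\Delta=\Delta_n(K,f)$ is defined by
$$\inf_{k\ge0}R(k)=n^{-2/(d+2)}\,e^{\Delta}.$$

## 3 Shape of the Limit Inferior Leaf Interval

In this section we write a LILI as a union of boxes and bound the risk in terms of those boxes.

**Definition 1.** For $\mathbf m\in\mathbb Z_{\ge0}^d$, let $D_{\mathbf m}(\mathbf x)$ be the dyadic box containing $\mathbf x$ with side lengths $2^{-m_j}$. We call $\mathbf m$ its *shape*. A dyadic box is *intact* if it lies inside a leaf in at least $g$ trees. Put $\mathcal U(\mathbf x)=\{\mathbf m:D_{\mathbf m}(\mathbf x)\text{ is intact}\}$.

The leaf containing $\mathbf x$ is $D_{\mathbf N}(\mathbf x)$, where $\mathbf N$ is multinomial with $k$ trials and equal probabilities. This representation is standard (Biau, 2012; Klusowski, 2021). Hence $\mathbf m\in\mathcal U(\mathbf x)$ exactly when $\mathbf m$ dominates at least $g$ of $K$ independent copies of $\mathbf N$. For real arguments put
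$$F(\mathbf m)=P(\mathbf N\le\mathbf m),\qquad H(r)=P(N_1>r),$$
$$\pi(\mathbf m)=P\{\operatorname{Bin}(K,1-F(\mathbf m))<f\},\qquad \pi_1(r)=P\{\operatorname{Bin}(K,H(r))<f\}.$$
Thus $\pi(\mathbf m)=P(\lfloor\mathbf m\rfloor\in\mathcal U(\mathbf x))$, and $\pi_1(r)$ is the probability that some $\mathbf m\in\mathcal U(\mathbf x)$ has $m_1\le r$.

**Proposition 2.** *We have $I(\mathbf x)=\bigcup_{\mathbf m\in\mathcal U(\mathbf x)}D_{\mathbf m}(\mathbf x)$. Its volume $V$ is at most $(k+1)^d2^{-k}$, and the law of $(\mathcal U,V)$ does not depend on $\mathbf x$. An intact box contains at most one pivot.*

In general, then, a LILI is not itself a box. The risk depends on the number of clusters and on their spread:
$$J=E|\mathcal I|,\qquad W=E\,\frac1n\sum_{\mathcal C\in\mathcal I}\sum_{i\in\mathcal C}(X_{i1}-\bar X_{\mathcal C1})^2 ,$$
where $\bar{\mathbf X}_{\mathcal C}$ is the covariate mean of the cluster $\mathcal C$.

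**Lemma 3.** *For all $k,K,f$,*
$$c\,(W+J/n)\le R_{P_0}(k)\le R(k)\le C\,(W+J/n).$$

So $P_0$ is a worst case up to constants. The next two lemmas control $J$ and $W$ in spite of the greedy removal of instances.

**Lemma 4.**

1. *$J\le2^{dk}$, and $J\le1+2^d\sum_{r\ge0}2^{dr}\{1-\pi(r\mathbf 1)\}$.*
2. *For every integer $r_1$,*
$$W\le d\sum_{0\le r<r_1}4^{-r}\pi_1(r)+\min\Big\{4^{-r_1},\ \sum_{\mathbf m\ge r_1\mathbf 1}4^{-m_1}\min\big(\pi(\mathbf m),\,2^{-s(\mathbf m)}J\big)\Big\}.$$

**Lemma 5.**

1. *$J\ge\frac12E\min(n,1/V)$.*
2. *If $J\le n/L^2$, then $W\ge cJ^{-2/d}$.*
3. *If $2^{s(\mathbf m)}\le n/4$, $\pi(\mathbf m)>0$ and $P(V>v\mid\mathbf m\in\mathcal U)\le1/12$, then*
$$W\ge c\,\pi(\mathbf m)\,4^{-m_1}\,2^{-s(\mathbf m)}/v .$$

Part 3 is the main tool for the lower bounds. A long intact box contributes its squared length, weighted by its share of the volume of the LILI. This remains true when that share is very small.

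## 4 Theoretical Analysis

We now determine which shapes are intact and deduce the rates. Put
$$h=\min(f,g),\qquad \ell=\ln\frac{K+1}{h}\ \ge\ln2 .$$
Let $q=q(k)$ be the least integer with $H(q)\le e^{-\ell}$, and put
$$u_0=\sqrt{k(1+\ell+\ln d)},\qquad a=\sqrt{k/\ell}.$$

**Lemma 6.** *Let $k\ge1$ and fix $\mathbf x$.*

1. *Let $u\ge u_0$. The probability that at least $h$ trees have $N_1\le k/d-u$ is at most $e^{-hu^2/k}\le1/(2d)$. The same bound holds for the probability that at least $h$ trees have $\max_jN_j>k/d+u$.*
2. *If $6d\sqrt k\le u\le k/(2d+4)$, then the event*
$$\mathcal E_u=\big\{\|\mathbf N-(k/d)\mathbf 1-u(\mathbf e_2-\mathbf e_1)\|_\infty\le u/(4d)\big\}$$
*has probability at least $e^{-3du^2/k}$.*
3. *There is a constant $C_1$ such that, for $f\le g$ and all integers $u\ge C_1a$,*
$$1-\pi((q+u)\mathbf 1)\le e^{-cfu/a},\qquad \pi_1(q-1-u)\le e^{-cfu/a}.$$

When $h$ grows, a rescaled $\mathcal U$ approaches a deterministic set. Let $\Phi$ be the distribution function of the centered Gaussian vector $\mathbf Z$ with covariance $d^{-1}\mathrm{Id}-d^{-2}\mathbf 1\mathbf 1^\top$.

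**Proposition 7.** *Let $k,h\to\infty$, and consider either of two cases.*

*(A) $g/K\to\gamma\in(0,1)$. Put $b=k/d$, $A=\sqrt k$ and $\psi=(1-\Phi)/(1-\gamma)$.*

*(B) $f/K\to0$ and $\ell=o(k)$. Put $b=q$, $A=\sqrt{(d-1)k/(2d^2\ell)}$ and $\psi(\mathbf z)=\sum_je^{-z_j}$.*

*Then $b\sim k/d$. On each compact subset of $\{\psi>1\}$, eventually $\pi(b\mathbf 1+A\mathbf z)\le e^{-c'f}$, with $c'>0$ depending on the subset. The same holds for $1-\pi(b\mathbf 1+A\mathbf z)$ on compact subsets of $\{\psi<1\}$. Moreover,*
$$\zeta_0=\inf_{\psi\le1}s(\mathbf z),\qquad \zeta_2=\inf_{\psi<1}\{s(\mathbf z)+2z_1\}$$
*are finite, and $\omega=(1+2/d)\zeta_0-\zeta_2>0$. In case (B), $\zeta_0=d\ln d$ and $\zeta_2=(d+2)\ln(d+2)-3\ln3$.*

In case (B), the limiting condition for a box with sides $\delta_j$ to be intact is $\sum_j(2^q\delta_j)^p<1$, with $p=1/(A\ln2)\to0$. A LILI therefore resembles a star with long arms along the axes. The number $\omega$ measures the cost of these arms.

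Write $\Delta\approx x$ for $cx-C\le\Delta\le Cx+C$.

**Theorem 8.** *For all $1\le f\le K$,*
$$c\sqrt{L/\ell}-C\ \le\ \Delta\ \le\ C\big(L/h+\sqrt{L\ell}\,\big).\tag{1}$$
*Furthermore, there are constants $0<c_0<C_0$ for which the following hold.*

1. *If $f\le g$ and $f^2\ell\le c_0L$, then $\Delta\approx L/f$.*
2. *If $f\le g$ and $f^2\ell\ge C_0L$, then $\Delta\approx\sqrt{L/\ell}$.*
3. *If $f>g$, then $\Delta\approx\min\{L,\ L/g+\sqrt{L\ell}\,\}$.*

The three losses have different causes. In part 1, there are rare regions where $f$ trees all cut one feature too finely, and these regions create too many clusters. In part 2 the tolerance overrules such trees, and only the arms of the LILI remain. In part 3, a minority of trees with elongated leaves can match distant instances.

The passage from part 1 to part 2 is abrupt. A constant-factor change in $f^2\ell$ lowers $\Delta$ from order $\sqrt{L\ell}$ to order $\sqrt{L/\ell}$. Beyond this transition the constant can be identified.

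**Theorem 9.** *If $f/K\to0$, $\ell=o(L)$ and $f^2\ell/L\to\infty$, then*
$$\Delta=(\kappa_d+o(1))\sqrt{\frac{\ln n}{\ln(K/f)}},\qquad \kappa_d=\sqrt{\frac{d(d-1)\ln2}{2(d+2)^3}}\ \ln\frac{27\,d^{\,d+2}}{(d+2)^{d+2}} .$$

For comparison, let $\tilde\tau_i$ be the causal forest estimate on the same trees. It averages, over the trees, the difference of arm means in the leaf of $\mathbf X_i$. A leaf with only one arm contributes $0$. The next bound transfers the regression exponent of Klusowski (2021) to this estimator.

**Proposition 10.** *Put $\beta_d=-2\log_2(1-\frac1{2d})$ and $\alpha_d=\beta_d/(1+\beta_d)$. Then $\alpha_d<2/(d+2)$, and under $P_0$, for all $K$ and $k$,*
$$E\,\frac1n\sum_i(\tilde\tau_i-\tau(\mathbf X_i))^2\ge c\,n^{-\alpha_d}L^{-d}.$$

## 5 Hyperparameter Analyses

We apply these results to sequences $K=K_n$ and $f=f_n$, with the depth chosen optimally.

**Corollary 11.**

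1. *If $\Delta=O(1)$, then $\liminf\ln(K/f)/\ln n>0$. For the default tolerance, $\Delta=O(1)$ if and only if $\liminf\ln K/\ln n>0$.*
2. *If $K=n^{o(1)}$, then the risk is $n^{-2/(d+2)+o(1)}$ if and only if $f\to\infty$ and $K-f\to\infty$.*
3. *For every sufficiently large constant $K$, LILI clustering with the default tolerance converges polynomially faster under $P_0$ than averaging with any number of trees.*

For the default tolerance, the risk exceeds $n^{-2/(d+2)}$ by the following factors.

| Number of trees | Factor $e^\Delta$ |
|---|---|
| $K\ln K\le c\ln n$ | $n^{\Theta(1/\sqrt K)}$ |
| $K\ln K/\ln n\to\infty$ and $K=n^{o(1)}$ | $\exp\{(\sqrt2\kappa_d+o(1))\sqrt{\ln n/\ln K}\}$ |
| $K\ge n^\epsilon$, with $\epsilon>0$ fixed | $\Theta(1)$ |

The sample-size condition of Dong et al. forces $K=O(\ln n)$. By (1), every tolerance then loses a factor of at least $\exp(c\sqrt{\ln n/\ln\ln n})$ for large $n$.

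Their permitted and forbidden areas come from a zero-one law for a fixed pair of points, and they do not determine the rate.

- A constant $f$ is permitted, but loses a power of $n$ whenever $K=n^{o(1)}$.
- A proportion $f\sim\theta K$ with $0<\theta<1$ lies in the area they leave open. It gives $\Delta\asymp L/K+\sqrt L$.
- The forbidden area $K-f=o(\ln K)$ contains choices that attain the minimax exponent, by Corollary 11(2). A bounded $K-f$ loses a power of $n$ for every $K$.

## 6 Conclusion

Clustering by agreement among trees removes the polynomial loss that averaging suffers on centered trees. It cannot remove the last subpolynomial factor unless the forest has polynomial size, because a LILI is star-shaped. Theorems 8 and 9 quantify both effects.

Two limitations remain. For $f\le g$ in the window $c_0L<f^2\ell<C_0L$, we have only the bounds (1), so the transition is located up to a constant factor. The proofs also use the nesting of dyadic boxes, and they do not cover splits chosen from the outcomes.

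## Appendix A

The proofs follow the order of the statements. We use the inequalities of Hoeffding and Chernoff for binomial variables without further comment.

### Proof of Proposition 2

If $\mathbf x$ and $\mathbf y$ share a leaf in $g$ trees, the intersection of these leaves is an intact dyadic box containing both. Conversely, two points of an intact box share a leaf in at least $g$ trees. This proves the formula. It also shows that the later of two instances in an intact box cannot be a pivot if the earlier one is.

The volume of the union is a function of $\mathcal U(\mathbf x)$ alone, and the law of $\mathcal U(\mathbf x)$ does not depend on $\mathbf x$. Finally, $I(\mathbf x)$ is covered by the possible leaves at $\mathbf x$. There are at most $(k+1)^d$ of them, each of volume $2^{-k}$. ∎

### Proof of Lemma 3

*Upper bound.* Condition on the covariates and the forest. Consider a cluster $\mathcal C$ of size $\nu$ with $\nu_t$ instances in arm $t$, and put $\delta_i=\|\mathbf X_i-\bar{\mathbf X}_{\mathcal C}\|_1$. Given treatments for which $\mathcal C$ is retained, the Lipschitz condition and Jensen's inequality bound the mean squared error at $i\in\mathcal C$ by
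$$C\delta_i^2+\sum_{t=0}^1\frac1{\nu_t}\Big(1+C\sum_{j\in\mathcal C:\,T_j=t}\delta_j^2\Big).$$
Since $E[1/(1+\operatorname{Bin}(\nu-1,\eta))]\le1/(\eta\nu)$, positivity gives
$$E[\mathbb I\{T_j=t\}/\nu_t]\le1/(\eta\nu),\qquad E[\mathbb I\{\nu_t>0\}/\nu_t]\le2/(\eta\nu).$$
So the retained case contributes at most $C(1+\sum_{i\in\mathcal C}\delta_i^2)$ to the total squared error of $\mathcal C$.

The cluster is abandoned with probability at most $2(1-\eta)^\nu$. Given all treatments, $\widehat{ATE}$ is zero or a convex combination of variables with second moment at most $6$. So this case contributes at most $C\nu(1-\eta)^\nu\le C$. Summing over clusters and using the symmetry of the features proves the upper bound.

*Lower bound.* Work under $P_0$. Let $\mathcal L=\frac1n\sum_i(\hat\tau_i-\tau(\mathbf X_i))^2$ and $R_0=E\mathcal L$. The estimate is constant on each cluster, so $R_0\ge W$.

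Given the covariates, treatments and forest, the noise in each retained cluster contributes $\nu(1/\nu_0+1/\nu_1)\ge4$ to the mean of $n\mathcal L$. If nothing is retained, then $n\mathcal L\ge\tau(\mathbf X_1)^2$. Hence the expected number of retained clusters is at most $nR_0/4$, and $nR_0\ge E\tau(\mathbf X_1)^2=1/12$.

Put $\bar\tau=\frac1n\sum_i\tau(\mathbf X_i)$. Since $\widehat{ATE}=\frac1n\sum_i\hat\tau_i$, we have $(\widehat{ATE}-\bar\tau)^2\le\mathcal L$. For abandoned $i$,
$$\tau(\mathbf X_i)=(\tau(\mathbf X_i)-\hat\tau_i)+(\widehat{ATE}-\bar\tau)+\bar\tau .$$
Therefore $\frac1n\sum_{i\text{ abandoned}}\tau(\mathbf X_i)^2\le6\mathcal L+3\bar\tau^2$.

Now flip the first binary digit of the first feature, in the covariates and the trees simultaneously. This preserves their joint law with the treatments, and it preserves the set of abandoned indices. It changes each $\tau(\mathbf X_i)$ by $\pm1/2$. Thus
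$$E[\tau(\mathbf X_i)^2\,\mathbb I\{i\text{ abandoned}\}]\ge P(i\text{ abandoned})/16 .$$
As $E\bar\tau^2=1/(12n)$, the expected number of abandoned instances is at most $96nR_0+4$. Together these bounds give $J\le CnR_0$. ∎

### Proof of Lemma 4

(1) Every dyadic cube of side $2^{-k}$ is intact. So the maximal intact dyadic cubes partition $[0,1)^d$ into at most $2^{dk}$ parts, each holding at most one pivot. Each part is the unit cube or one of the $2^d$ children of a non-intact cube. The expected number of non-intact cubes of side $2^{-r}$ is $2^{dr}\{1-\pi(r\mathbf 1)\}$.

(2) Replacing each cluster mean by the pivot can only increase $W$. A non-pivot $i$ shares an intact box with its pivot, which has a smaller index. Choose such a box and let $\mathbf m$ be its shape.

If $r=\min_jm_j<r_1$, the squared difference of first features is at most $4^{-r}$. For each $r$ this case has probability at most $d\pi_1(r)$.

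Otherwise the squared difference is at most $4^{-m_1}\le4^{-r_1}$. For fixed $\mathbf m$, the probability that $\mathbf X_i$ shares an intact box of shape $\mathbf m$ with an earlier pivot is at most $\pi(\mathbf m)$. It is also at most $2^{-s(\mathbf m)}J$, because $\mathbf X_i$ is independent of the earlier pivots. ∎

### Proof of Lemma 5

(1) Instance $i$ is a pivot if no earlier instance lies in $I(\mathbf X_i)$. Hence
$$J\ge E\sum_{i=1}^n(1-V)^{i-1}\ge E\,\frac{1-e^{-nV}}V\ge\tfrac12E\min(n,1/V).$$

(2) Divide the unit cube into $M^d$ equal cubes, with $M=\lceil3(4J)^{1/d}\rceil$. With probability at least $1/2$ we have $|\mathcal I|\le2J$. In that case at least half of the cubes are at distance at least $1/M$ from every cluster mean.

With probability at least $1-M^de^{-n/(8M^d)}\ge3/4$, every cube holds at least $n/(2M^d)$ instances. On both events, at least $n/4$ instances are at distance at least $1/M$ from their cluster mean. By symmetry of the features, $dW\ge1/(16M^2)$.

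(3) Put $w=2^{-s(\mathbf m)}$ and $n_1=\lceil1/(12v)\rceil$. Since $V\ge w$ when $\mathbf m\in\mathcal U$, we have $v\ge w\ge4/n$, so $n_1\le n/2$.

Fix a dyadic box $D$ of shape $\mathbf m$ and condition on its being intact. For any fixed $\mathbf y\in D$, this is the event $\mathbf m\in\mathcal U(\mathbf y)$. So one of the first $n_1-1$ instances falls in $I(\mathbf y)$ with probability at most $1/12+(n_1-1)v\le1/6$.

Fix $\mathbf y,\mathbf y'\in D$. For $i\le n_1$, consider the event that $\mathbf X_i\in D$ and no earlier instance lies in $I(\mathbf X_i)\cup I(\mathbf y)\cup I(\mathbf y')$. By the preceding bound it has probability at least $w/2$. These events are disjoint, since $D\subseteq I(\mathbf y)$. On the $i$th event, instance $i$ is a pivot and captures any later instances located at $\mathbf y$ and $\mathbf y'$. So two instances at these locations, with indices above $n_1$, share a cluster with probability at least $n_1w/2\ge w/(24v)$.

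Let $\mathcal A_D=\{j>n_1:\mathbf X_j\in D\}$ and $\nu_D=|\mathcal A_D|$. The sum of squares about the mean is superadditive over disjoint sets. It also equals the sum of squared pairwise differences divided by the size of the set. Hence
$$nW\ge\sum_DE\,\frac1{\nu_D}\sum_{\{j,j'\}\subseteq\mathcal A_D}(X_{j1}-X_{j'1})^2\,\mathbb I\{j,j'\text{ share a cluster}\},$$
where terms with $\nu_D\le1$ are zero. Given $\mathcal A_D$, its instances are independent and uniform on $D$. They are also independent of the forest and of the first $n_1$ instances. Each of the $1/w$ terms is therefore at least
$$\pi(\mathbf m)\cdot\frac{E\nu_D-1}2\cdot\frac{4^{-m_1}}6\cdot\frac w{24v}.$$
Finally, $E\nu_D-1\ge nw/2-1\ge nw/4$. ∎

### Proof of Lemma 6

(1) Since $\binom Kh\le e^{(1+\ell)h}$, both probabilities are at most $(de^{1+\ell}e^{-2u^2/k})^h\le e^{-hu^2/k}$.

(2) Let $P'$ be the multinomial law with probability vector $\mathbf 1/d+(u/k)(\mathbf e_2-\mathbf e_1)$. Its coordinate variances sum to at most $k$, so $P'(\mathcal E_u)\ge1-16d^2k/u^2\ge1/2$. The likelihood ratio $dP'/dP$ has second moment $(1+2du^2/k^2)^k$ under $P$. Cauchy–Schwarz gives $P(\mathcal E_u)\ge\frac14e^{-2du^2/k}\ge e^{-3du^2/k}$.

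(3) We first show that, for integers $r$ and $u\ge0$ and for $t\ge(\ln2)/2$,
$$H(r)\le e^{-t}\quad\Longrightarrow\quad H(r+u)\le\exp\big(-t-cu\sqrt{t/k}\,\big).\tag{2}$$
We may take $r$ minimal and $H(r)>0$. Then $r\le k/d+\sqrt{kt/2}+1$. The integer $r_0=\lfloor k/d-\sqrt k\rfloor$ has $H(r_0)\ge1-e^{-2}\ge e^{-t/2}$. So $\ln H$ falls by at least $t/2$ in $r-r_0\le C\sqrt{kt}$ steps. Binomial tails are log-concave on the integers, so every later step lowers $\ln H$ by at least $c\sqrt{t/k}$. This proves (2).

Taking $t=\ell$ gives
$$1-\pi((q+u)\mathbf 1)\le\binom Kf\big(dH(q+u)\big)^f\le\big(ed\,e^{-cu/a}\big)^f.$$
The first bound follows when $C_1$ is large.

For the second bound put $r=q-1-u$, and note that $q-1\le k/d+u_0$. If $u\ge2u_0$, then $r\le k/d-u/2$, and part 1 gives $\pi_1(r)\le e^{-fu^2/(4k)}\le e^{-fu/(2a)}$.

Suppose instead that $u<2u_0$, so that $u/a\le C\ell$. Either $H(r)\ge e^{-\ell/2}$, or (2) with $t=-\ln H(r)$ gives $e^{-\ell}<H(q-1)\le H(r)e^{-cu/a}$. In both cases $H(r)\ge e^{-\ell+cu/a}$. For large $C_1$ it follows that $KH(r)\ge\frac12fe^{cu/a}\ge2f$. Hence $\pi_1(r)\le e^{-KH(r)/8}\le e^{-cfu/(16a)}$. ∎

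### Proof of Proposition 7

In each case we show that
$$\frac Kf\{1-F(b\mathbf 1+A\mathbf z)\}\to\psi(\mathbf z).\tag{3}$$
The left side is monotone and $\psi$ is continuous, so the convergence is uniform on compact sets. The bounds on $\pi$ then follow from Chernoff's inequality.

*Case (A).* Here (3) is the central limit theorem, and $\{\psi\le1\}=\{\Phi\ge\gamma\}$. Each coordinate is bounded below on this set, so $\zeta_0$ and $\zeta_2$ are finite.

The function $t\mapsto\Phi(t\mathbf 1)$ increases strictly and continuously from $0$ to $1$ on $[0,\infty)$. Define $t_*>0$ by $\Phi(t_*\mathbf 1)=\gamma$. Gaussian distribution functions are log-concave (Prékopa, 1973), and $\Phi$ is symmetric in its arguments. Hence $\Phi(\mathbf z)\le\Phi(s(\mathbf z)\mathbf 1/d)$, which gives $\zeta_0=dt_*$.

Let $\varphi$ be the density of $Z_1$. The derivative
$$\partial_j\Phi(\mathbf z)=\varphi(z_j)\,P(Z_i\le z_i\text{ for all }i\ne j\mid Z_j=z_j)$$
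is continuous and positive where $s(\mathbf z)>0$. By symmetry, the gradient at $t_*\mathbf 1$ is a positive multiple of $\mathbf 1$. For small $\epsilon>0$, the point $\mathbf z=t_*\mathbf 1+\epsilon(2\mathbf e_2-\mathbf e_1)$ therefore has $\Phi(\mathbf z)>\gamma$. It also has $s(\mathbf z)+2z_1=(d+2)t_*-\epsilon$, so $\omega>0$.

*Case (B).* Put $\sigma^2=(d-1)/d^2$. The moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
$$-\ln H(k/d+x)\sim x^2/(2k\sigma^2)\qquad\text{when }x/\sqrt k\to\infty\text{ and }x/k\to0 .$$
With $x_0=\sqrt{2k\sigma^2\ell}=2A\ell$, we get $-\ell^{-1}\ln H(k/d+tx_0)\to t^2$ for every $t>0$. Thus $q=k/d+(1+o(1))x_0\sim k/d$.

The function $-\ln H$ is convex on the integers. Compare its increments with its chords over $t\in[1-2\epsilon,1-\epsilon]$ and $t\in[1+\epsilon,1+2\epsilon]$, and let $\epsilon\to0$. Since $A=o(x_0)$, the increments at $r=q+O(A)$ are uniformly $(1+o(1))2\ell/x_0=(1+o(1))/A$. Also $A\to\infty$ and $H(q)\le e^{-\ell}<H(q-1)$. It follows that $H(q+Az)\sim e^{-z}f/K$.

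For $i\ne j$, the conditional law of $N_j$ given $N_i$ is stochastically decreasing in $N_i$. So $P(N_i>r,N_j>r')\le H(r)H(r')$, and Bonferroni's inequalities give (3).

For positive weights $\lambda_j$, the minimum of $\sum_j\lambda_jz_j$ on $\{\psi\le1\}$ is attained at $e^{-z_j}=\lambda_j/\sum_i\lambda_i$. It equals the infimum on $\{\psi<1\}$. The weights $(1,\dots,1)$ and $(3,1,\dots,1)$ give $\zeta_0$ and $\zeta_2$. Finally,
$$\omega=\ln27-(d+2)\ln(1+2/d)\ge\ln(27/16)>0,$$
because the subtracted term decreases in $d$. ∎

### Proof of Theorem 8

Write $\Delta_k=\ln(n^{2/(d+2)}R(k))$, so that $\Delta=\inf_k\Delta_k$.

*Step 1: the general upper bound.* Depth $0$ gives $\Delta\le CL$. Next take $k=\lceil\frac d{d+2}\log_2n\rceil$ and $u_1=\max(u_0,dk/h)$. For $u\ge u_1$, Lemma 6(1) bounds both $\pi_1(k/d-u)$ and $1-\pi((k/d+u)\mathbf 1)$ by $e^{-du}$. Lemma 4 with $r_1=\lfloor k/d-u_1\rfloor$ then gives
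$$J\le C2^{k+du_1},\qquad W\le C4^{-k/d+u_1}.$$
By Lemma 3, $\Delta\le C(L/h+\sqrt{L\ell})$. This proves the upper bounds in (1) and in parts 1 and 3.

*Step 2: the upper bound in part 2.* We have
$$q(0)=0,\qquad 0\le q(k+1)-q(k)\le1,\qquad k/d-\sqrt k\le q(k)\le k .$$
So every positive integer equals $q(k)$ for some $k\asymp q(k)$. Choose $k$ with $q=\lceil\log_2n/(d+2)\rceil$. If $C_0$ is large, both bounds in Lemma 6(3) are at most $e^{-du}$. Lemma 4 with $r_1=q-\lceil C_1a\rceil$ gives $J\le C2^{d(q+C_1a)}$ and $W\le C4^{-q+C_1a}$. Hence $\Delta\le C\sqrt{L/\ell}+C$.

*Step 3: admissible depths.* Call $k$ *admissible* if $\Delta_k\le L/(d+2)$. All the claimed lower bounds hold trivially at other depths.

For admissible $k$, Lemma 3 gives $W+J/n\le Cn^{-1/(d+2)}$. Lemma 5(1) and Proposition 2 give $J\ge\frac12\min(n,2^k(k+1)^{-d})$. Lemmas 5(2) and 4(1) give $W\ge c4^{-k}$. Consequently
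$$cL\le k\le\Big(1-\frac1{2d+4}\Big)\log_2n .$$
In particular, $2^{k+u}\le n/4$ for $u\le k/(2d+4)$. This covers every use of Lemma 5 below.

Put $S=WJ^{2/d}$. Since $W+J/n\ge W^{d/(d+2)}(J/n)^{2/(d+2)}$, Lemmas 3 and 5(2) give
$$\Delta_k\ge\frac d{d+2}\ln S-C\qquad\text{and}\qquad S\ge c.\tag{4}$$
From now on $k$ is admissible and $v_0=(k+1)^d2^{-k}$.

*Step 4: elongated intact boxes.* For $u$ as in Lemma 6(2), put
$$\mathbf m=\big\lfloor\big(k/d+u/(4d)\big)\mathbf 1+u(\mathbf e_2-\mathbf e_1)\big\rfloor .$$
Then $F(\mathbf m)\ge e^{-3du^2/k}$, $s(\mathbf m)\le k+u/4$ and $m_1\le k/d-7u/8$. Parts 1 and 3 of Lemma 5, with $v=v_0$, give
$$S\ge c\,\pi(\mathbf m)\,2^{3u/2}(k+1)^{-d-2}\ge\pi(\mathbf m)\,2^u .$$
First take $u=k/(9dg)$. This is allowed when $g^2\le c_1L$ for a small constant $c_1$. Then $\pi(\mathbf m)\ge F(\mathbf m)^g\ge e^{-u/3}$, so
$$\Delta_k\ge cL/g-C\qquad\text{if }g^2\le c_1L.\tag{5}$$
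Next suppose that $f>g$ and $\ell\ge216d^3$, and take $u=\min\{k/(2d+4),\sqrt{k\ell/(6d)}\}$. Then $KF(\mathbf m)\ge\frac12ge^{\ell/2}\ge8g$. Chebyshev's inequality gives $\pi(\mathbf m)\ge1/2$, so
$$\Delta_k\ge c\min(L,\sqrt{L\ell})-C\qquad\text{if }f>g\text{ and }\ell\ge216d^3.\tag{6}$$

*Step 5: the lower bound in part 1.* If $g<2f$, then (5) applies for small $c_0$ and proves the claim. Suppose that $g\ge2f$, and put $u=k/(9df)$. Then $u_0/u\le C\sqrt{c_0}$, so we may assume $u\ge6du_0$.

Fix $\mathbf x$. The first $f$ trees all satisfy $\mathcal E_u$ with probability at least $e^{-u/3}$. By Lemma 6(1), the following independent event has probability at least $1/2$: for every $j$, fewer than $f$ of the other trees have $N_j\le k/d-u_0$.

Suppose both events hold, and let $\mathbf m\in\mathcal U$. It dominates the leaf shapes of $K-f+1$ trees. One of these is among the first $f$, so $m_2\ge k/d+7u/8$. At least $g-f\ge f$ are among the others, so $m_j>k/d-u_0$ for all $j$. Hence $I(\mathbf x)$ lies in a box of volume at most $2^{-k-7u/8+du_0}$. Lemma 5(1) gives
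$$J\ge\tfrac14e^{-u/3}\,2^{k+7u/8-du_0}\ge\tfrac14\,2^{k-du_0}e^{u/4}.$$

The shape $\lfloor k/d+u_0\rfloor\mathbf 1$ is intact with probability at least $1/2$, by Lemma 6(1). Lemma 5(3) with $v=v_0$ gives $W\ge c\,4^{-k/d}2^{-(d+2)u_0}(k+1)^{-d}$. Therefore $\ln S\ge u/(2d)-Cu_0\ge u/(4d)$ for small $c_0$. Now (4) proves part 1.

*Step 6: the cost of the limit shape.* Consider admissible depths along a sequence satisfying case (A) or (B) of Proposition 7. We claim that
$$\liminf A^{-1}\log_2S\ge\omega.\tag{7}$$
Fix $\epsilon>0$. By Lemma 6(1) in case (A) and Lemma 6(3) in case (B), there is $M$ with $\pi_1(b-MA)\to0$.

Consider the compact set $\{\mathbf z\ge-M\mathbf 1:\ s(\mathbf z)\le\zeta_0-\epsilon\}$. By rounding up to a fine grid, each of its points is dominated by one of finitely many points $\mathbf z'$ with $s(\mathbf z')<\zeta_0$. These have $\psi(\mathbf z')>1$, so $\pi(b\mathbf 1+A\mathbf z')\to0$. The set $\mathcal U$ is closed upwards. So, with probability tending to one, every $\mathbf m\in\mathcal U$ satisfies
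$$\mathbf m\ge(b-MA)\mathbf 1,\qquad s(\mathbf m)>db+A(\zeta_0-\epsilon).$$
The sum of $2^{-s(\mathbf m)}$ over all such $\mathbf m$ is $O(A^{d-1})\,2^{-db-A(\zeta_0-\epsilon)}$. Since $A\to\infty$, we get $P(V>v)\to0$ for $v=2^{-db-A(\zeta_0-2\epsilon)}$.

Choose $\mathbf z$ with $\psi(\mathbf z)<1$ and $s(\mathbf z)+2z_1\le\zeta_2+\epsilon$, and put $\mathbf m=\lfloor b\mathbf 1+A\mathbf z\rfloor$. Then $\pi(\mathbf m)\to1$, and both $s(\mathbf m)$ and $\log_2(1/v)$ equal $k+o(k)$. Lemma 5 gives
$$J\ge\frac1{4v},\qquad W\ge\frac cv\,2^{-(d+2)b-A(\zeta_2+\epsilon)}.\tag{8}$$
Thus $S\ge c\,2^{A(\omega-5\epsilon)}$, which proves (7).

*Step 7: the remaining lower bounds.* Suppose that the lower bound in (1) fails. Then for every $i$ there are $n\ge i$, $K$, $f$ and $k$ with $\Delta_k<i^{-1}\sqrt{L/\ell}-i$. These depths are eventually admissible. By (4), $L/\ell\to\infty$ and $\Delta_k=o(\sqrt{L/\ell})$.

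If $h$ were bounded along a subsequence, then $h^2\ell=o(L)$ there, and (5) or Step 5 would give a contradiction. So $h\to\infty$. Pass to a subsequence with $g/K\to\gamma\in[0,1]$. The value $\gamma=0$ contradicts (6). If $0<\gamma<1$ we are in case (A), and if $\gamma=1$ we are in case (B). In both cases $A\asymp\sqrt{L/\ell}$ along the subsequence, which contradicts (4) and (7). This proves (1), and with it part 2.

For part 3, the bound $\Delta\ge c\min(L,\sqrt{L\ell})-C$ follows from (6) when $\ell\ge216d^3$ and from (1) otherwise. The term $L/g$ follows from (5) when $g^2\le c_1L$. For larger $g$ it is at most $C\sqrt L$ and is already covered. ∎

### Proof of Theorem 9

The hypotheses imply $f\to\infty$. For any depths $k\asymp L$, case (B) of Proposition 7 applies, with $A\asymp a$ and $f/A\to\infty$. Put $k_*=\frac d{d+2}\log_2n$, and let $A_*$ be the value of $A$ at $k_*$. Substitution gives
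$$\frac d{d+2}\,\omega A_*\ln2=\kappa_d\sqrt{L/\ell},\qquad \ell\sim\ln(K/f).\tag{9}$$

*Lower bound.* Take depths with $\Delta_k\le\Delta+1$. By Theorem 8, $\Delta_k=o(L)$, so they are admissible. By (8), $J\ge2^{k-o(k)}$ and $W\ge4^{-k/d-o(k)}$. Lemma 3 then forces $k\sim k_*$, so $A\sim A_*$. Now combine (4), (7) and (9).

*Upper bound.* As in Step 2, choose $k\asymp L$ with
$$q=\big\lfloor(\log_2n-A_*\zeta_2)/(d+2)\big\rfloor .$$
Since $q\sim k/d$, again $A\sim A_*$. Fix $\epsilon>0$ and split the sum in Lemma 4(1) into three parts.

- The terms with $r\le q+A(\ln d+\epsilon)$ total at most $C2^{dq+A(\zeta_0+d\epsilon)}$.
- Each further term with $r\le q+C_1a$ is at most $2^{dq+O(A)}e^{-c'f}$, because $\psi((\ln d+\epsilon)\mathbf 1)<1$. These terms total $o(2^{dq})$.
- The remaining terms total $o(2^{dq})$, by Lemma 6(3).

Since $\epsilon$ is arbitrary, $J\le2^{dq+A(\zeta_0+o(1))}$.

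Now apply Lemma 4(2) with $r_1=q-\lceil C_1a\rceil$. By Lemma 6(3), its first sum is at most $4^{-q}e^{-cf}$. In its second sum write $\mathbf m=q\mathbf 1+A\mathbf z$, so that $\mathbf z\ge-C\mathbf 1$.

There are $O(A^d)$ terms with $s(\mathbf z)+2z_1\le\zeta_2-\epsilon$, and they lie in a fixed compact subset of $\{\psi>1\}$. Using the factor $\pi(\mathbf m)$, they total at most $4^{-q+O(A)}e^{-c'f}$. Using the factor $2^{-s(\mathbf m)}J$, the other terms total at most $O(A^d)\,J\,2^{-(d+2)q-A(\zeta_2-\epsilon)}$. As $f/A\to\infty$ and $\epsilon$ is arbitrary,
$$W\le2^{-2q+A(\zeta_0-\zeta_2+o(1))}.$$
By the choice of $q$, both $W$ and $J/n$ are at most
$$n^{-2/(d+2)}\,2^{A_*(\zeta_0-d\zeta_2/(d+2)+o(1))}.$$
Since $\zeta_0-d\zeta_2/(d+2)=d\omega/(d+2)$, Lemma 3 and (9) finish the proof. ∎

### Proof of Proposition 10

Strict convexity gives $2^{-1/d}<1-1/(2d)$. Hence $\beta_d<2/d$ and $\alpha_d<2/(d+2)$.

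By exchangeability it suffices to consider instance 1. In one tree, let $\rho$ be the probability that its leaf contains both arms. Let $\rho_1\le1/2$ be the expected weight of instance 1 in the treated mean, counting weight zero when an arm is missing. All leaves have equal volume, so these numbers are unchanged by conditioning on $\mathbf X_1$ and the tree.

Write $\tau(\mathbf x)=\sum_{r\ge1}2^{-r-1}\varepsilon_r(\mathbf x)$, where $\varepsilon_r=\pm1$ encodes the $r$th binary digit of $x_1$. The mean of $\tau$ over a leaf keeps the terms with $r\le N_1$. The signs are orthonormal, so the integrated squared bias is
$$\sum_{r\ge1}4^{-r-1}\big\{1-\rho_1-(\rho-\rho_1)P(N_1\ge r)\big\}^2 .$$
The expression in braces is at least $1-\rho$, so the claim holds if $\rho<1/2$.

Otherwise $1/2\le\rho\le n2^{-k}$, so $2^k\le2n$. The expression in braces is also at least $\frac12P(N_1<r)$. Cauchy–Schwarz over $r\le k+1$ bounds the squared bias below by $c(E2^{-N_1})^2/(k+1)=c\,2^{-\beta_dk}/(k+1)$.

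The forest weights $w_j$ on the treated outcomes have expected sum $\rho$. They are supported on the $\nu$ instances that lie in some possible leaf at $\mathbf X_1$, and $E\nu\le1+n(k+1)^d2^{-k}$. By Cauchy–Schwarz, the noise contributes at least $E\sum_jw_j^2\ge\rho^2/E\nu$. So the risk is at least $cL^{-d}(2^{-\beta_dk}+2^k/n)\ge cL^{-d}n^{-\alpha_d}$. ∎

### Proof of Corollary 11

(1) If $\Delta=O(1)$, part 3 of Theorem 8 forces $f\le g$ eventually. Inequality (1) then forces $\liminf\ell/L>0$. Conversely, let $K\ge n^\epsilon$ and $f=\lceil\sqrt K\rceil$. Then $\ell\sim\frac12\ln K$ and $f^2\ell/L\to\infty$, so part 2 gives $\Delta=O(1)$.

(2) Here $\ell=o(L)$. If $h\to\infty$, inequality (1) gives $\Delta=o(L)$. If $h$ is bounded along a subsequence, part 1 or part 3 gives $\Delta\asymp L$ along it.

(3) For fixed $K$, inequality (1) gives $\limsup\Delta/L\le C/\sqrt K$. For large $K$ this is less than $2/(d+2)-\alpha_d$, and Proposition 10 completes the comparison. ∎
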